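\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{subsection}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bPhi}{\overline{\Phi}}

\title{\bf A Minimax Theorem for Conjunctions of Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

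\begin{abstract}
Inference about where several images all exceed a threshold depends on the spatial maximum of the minimum of $M$ random fields. This statistic is neither convex nor concave in the noise, so the general theory of Gaussian suprema does not apply to it. We reduce it to that theory. For jointly Gaussian fields on a countable domain, with arbitrary means, arbitrary dependence and variances at most one, there are deterministic, spatially varying weights such that the maximum of the weighted average of the fields exceeds the statistic by at most $\sqrt{2\log M}$ in expectation. The exact bound involves the noise at a single location only, and it is attained. For suitable weights, the level-$\alpha$ critical values of the two maxima agree up to a margin that depends only on $M$ and $\alpha$ and vanishes as $\alpha\to0$. For centred fields whose weighted averages have variance bounded away from zero, the probabilities of exceeding $u\geq1$ agree up to a factor of order $u^{M-1}$, and this power is optimal. We deduce a majorizing measure theorem for conjunctions. In the Gaussian linear model with known covariance, we also characterize, up to the same margin, the threshold needed by spatial confidence regions for any logical combination of excursion sets.
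\end{abstract}

\noindent{\it Keywords: Conjunction Inference, Excursion Sets, Confidence Regions, Gaussian Suprema, Majorizing Measures}

\section{Introduction}\label{intro}

Imaging studies often record several maps over one domain, such as brain activity under a range of tasks, or warming in different seasons. Many of the questions put to these data are logical ones, for example ``Is there a location that responds under \textit{every} condition?''. Given standardized fields $X^1,\dots,X^M$ on a domain $S$, the error rate of the usual answer is governed by the conjunction statistic
\begin{equation}\label{defH}
H=\sup_{s\in S}\ \min_{1\leq i\leq M}X^i(s).
\end{equation}
This is the test statistic of \citet{Friston1999} and \citet{WF2000}. Building on \citet{SSS}, \citet{MSN} showed that a variable of the same form calibrates confidence regions for intersections and unions of excursion sets, whatever the dependence between the fields. \citet{MT2025} extended the limit theory to piecewise continuous processes. These results identify the relevant variable, whose quantiles are then estimated by resampling. They leave open how the dependence across space and across conditions determines its size.

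For one Gaussian field that question has a complete answer. The majorizing measure theorem gives the expected supremum, up to a universal factor, for every covariance \citep{Tal87,Tal21}. Much less is known when $M\geq2$. Euler characteristic approximations require smooth fields \citep{WF2000}. Exact tail asymptotics require a prescribed local form of the covariance, and let the threshold grow while the field stays fixed \citep{DHJT2015,DHW2020,DHM2025}. The inequalities of \citet{Gordon1985}, and their quantitative forms \citep{PT2021}, compare two such statistics but do not evaluate either. To our knowledge, no two-sided estimate of $\E H$ has been available for a general covariance.

There is a simple upper bound. A minimum is at most any weighted average, so for every choice of probability vectors $\lambda(s)$,
\begin{equation}\label{defHl}
H\ \leq\ H_\lambda:=\sup_{s\in S}\ \sum_{i=1}^M\lambda_i(s)X^i(s),
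\end{equation}
and $H_\lambda$ is the supremum of a single Gaussian field. The work closest to ours is that of \citet{DKMR2010}, which follows \citet{PS2005}. There, $\lambda(s)$ is computed from the law of the fields at $s$, and \eqref{defHl} is shown to give the correct logarithmic tail asymptotics for a fixed nondegenerate field. Imaging calls for a different regime, in which the error rate is fixed and the domain may be arbitrarily complex. In that regime, weights chosen location by location can miss by an unbounded amount (Example \ref{exlocal}).

Our main result is that \eqref{defHl} can always be reversed if the weights are chosen jointly over the domain. For jointly Gaussian fields on a countable domain, with variances at most one,
\begin{equation}\label{headline}
\E H\ \leq\ \inf_\lambda\E H_\lambda\ \leq\ \E H+\sqrt{2\log M}.
\end{equation}
Thus the minimum over conditions can be moved outside both the supremum and the expectation. No multiplicative constant is lost, and the additive cost does not depend on the domain, the means or the correlations. We prove corresponding statements for exceedance probabilities and critical values.

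The proof combines a variational argument with inequalities of \citet{Harge2004} and \citet{NT2025} for measures that are more log-concave than the Gaussian. The idea of splitting a Gaussian measure into such pieces, with controlled barycentres, comes from the solution of Talagrand's convexity problem by \citet{HST2026}, who also relate it to Laguerre tessellations. The step added here is that the optimal weights in \eqref{defHl} generate such a splitting, and that optimality places each barycentre on the correct side of all $M$ constraints at once.

Section \ref{setTheory} gives the notation, assumptions, main theorems and their corollaries. Section \ref{LM} applies them to confidence regions in the linear model and treats the wild bootstrap. Section \ref{sharp} examines sharpness. All proofs are in the Supplementary Theory that follows the discussion.

\section{Weighted Averages for Conjunctions of Random Fields}\label{setTheory}

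\subsection{Notation}\label{notation}

Let $S$ be a non-empty finite or countable set, and let $\M=\{1,\dots,M\}$. A field with continuous paths on a subset of Euclidean space is covered by passing to a countable dense subset, which leaves $H$ unchanged. Write $X^i(s)=m^i(s)+G^i(s)$, where $m^i(s)\in\R$ is deterministic. We call $X(s)=(X^i(s))_{i\in\M}$ the \textit{row} at $s$. Rows with fewer than $M$ entries are covered by repeating an entry.

Let $\Delta$ be the set of probability vectors in $\R^M$. A \textit{weighting} is a deterministic map $\lambda:S\to\Delta$. We put $X_\lambda(s)=\sum_i\lambda_i(s)X^i(s)$, and use the same subscript for other fields. The variables $H$ and $H_\lambda$ are given by \eqref{defH} and \eqref{defHl}. They and their expectations take values in $(-\infty,\infty]$.

Our error terms depend only on the laws of individual rows. They are
\begin{gather*}
w=\sup_{s\in S}\E\max_{i\in\M}G^i(s),\qquad
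\beta(x)=\inf_{s\in S}\Prob\Big[\max_{i\in\M}|G^i(s)|\leq x\Big],\\
\rho(x)=\inf_{s\in S}\Prob\Big[\max_{i\in\M}G^i(s)-\min_{i\in\M}G^i(s)\leq x\Big].
\end{gather*}
The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\bPhi=1-\Phi$ and $z_\alpha=\bPhi^{-1}(\alpha)$. The level-$\alpha$ critical value of a variable $V$ is $q_\alpha(V)=\inf\{u:\Prob[V>u]\leq\alpha\}$.

\subsection{Assumptions}\label{assump}

\begin{assumption}\label{gauss}
The variables $\{G^i(s)\}_{s\in S,\,i\in\M}$ are centred and jointly Gaussian.
\end{assumption}

\begin{remark}
Theorem \ref{main} needs nothing else. The covariance may be singular, and no smoothness, stationarity or independence is required.
\end{remark}

\begin{assumption}\label{unit}
$\Var G^i(s)\leq1$ for all $s\in S$ and $i\in\M$.
\end{assumption}

\begin{remark}
This fixes the scale. It gives $w\leq\sqrt{2\log M}$ and, by the inequality of \citet{Sidak1967},
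\begin{equation}\label{sidak}
\rho(2x)\geq\beta(x)\geq(2\Phi(x)-1)^M,\qquad x>0.
\end{equation}
\end{remark}

\begin{assumption}\label{nondeg}
There is a $\kappa>0$ such that $\Var\big(\sum_iv_iG^i(s)\big)\geq\kappa^2$ for all $s\in S$ and $v\in\Delta$.
\end{assumption}

\begin{remark}
This is used only in Theorem \ref{same}. It excludes perfect negative dependence within a row, but allows identical fields. For unit variances and non-negative correlations within each row, it holds with $\kappa^2=1/M$.
\end{remark}

\subsection{Theory}\label{theory}

\begin{theorem}\label{main}
Let Assumption \ref{gauss} hold.
\begin{enumerate}[label=(\alph*)]
\item There is a weighting $\lambda$ such that
\[
\E H\leq\E H_\lambda\leq\E H+w
\]
and, for every $x\geq0$,
\[
\Prob\big[H\leq H_\lambda\leq H+x\big]\geq\rho(x).
\]
\item For every $u\in\R$ there is a weighting $\lambda$ such that, for every $x>0$,
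\[
\Prob[H>u]\leq\Prob[H_\lambda>u]\qquad\text{and}\qquad
\beta(x)\,\Prob[H_\lambda>u]\leq\Prob[H\geq u-x].
\]
\end{enumerate}
\end{theorem}

Part (a) compares the two statistics on the same realization. Both are suprema over the whole domain, yet their difference obeys any tail bound that the range of the noise obeys at every single location. Part (b) is a relative bound, so it remains informative for very small probabilities.

The mechanism is easiest to see when the fields are independent copies of one centred field. Their average is then independent of the deviations from the average. At the peak of the average, the deviations therefore have their usual size, and all $M$ fields are high together. For a general covariance no weighting gives this independence. However, the weighting that minimizes $\E H_\lambda$ gives two properties that suffice. Given that $X_\lambda$ peaks at $s$, every $X^i(s)$ has conditional mean at least that of $X_\lambda(s)$. Also, the conditioning event is convex, so the fluctuations about these means are no larger than Gaussian ones.

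Under Assumption \ref{nondeg}, the two statistics can be compared at the same threshold.

\begin{theorem}\label{same}
Let Assumptions \ref{gauss}--\ref{nondeg} hold. Let $u\in\R$ and $t\geq0$ satisfy $m^i(s)\geq u-t$ for all $i$ and $s$. Then there is a weighting $\lambda$ such that
\[
\Prob[H>u]\ \leq\ \Prob[H_\lambda>u]\ \leq\ 14\left(\frac{77(t+2)}{\kappa^2}\right)^{M-1}\Prob[H\geq u].
\]
\end{theorem}

For centred fields and $u\geq0$ one may take $t=u$. The factor is then a power of the threshold, uniformly over all domains and all spatial covariances.

To compare critical values, define
\[
D(M,\alpha)=\inf\Big\{x+y:\ x>0,\ y\geq0,\ (2\Phi(x)-1)^M\,\bPhi(z_\alpha-y)\geq\alpha\Big\}.
\]

\begin{corollary}\label{crit}
Under Assumptions \ref{gauss} and \ref{unit}, for every $\alpha\in(0,1)$,
\[
q_\alpha(H)\ \leq\ \min_\lambda q_\alpha(H_\lambda)\ \leq\ q_\alpha(H)+D(M,\alpha).
\]
If $\alpha\leq1/4$, then $D(M,\alpha)\leq\sqrt{2\log(2M)}+1$. If $z_\alpha\geq2$ and $z_\alpha^2\geq2M\log(2z_\alpha)$, then
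\[
D(M,\alpha)\leq\frac{1+2M\log(2z_\alpha)}{z_\alpha}.
\]
In particular, $D(M,\alpha)\to0$ as $\alpha\to0$ with $M$ fixed.
\end{corollary}

We can now describe $\E H$ through the covariance alone. For a pseudometric $d$ on $S$, Talagrand's functional is
\[
\gamma_2(S,d)=\inf\ \sup_{s\in S}\ \sum_{k\geq0}2^{k/2}\operatorname{diam}_dP_k(s).
\]
The infimum runs over successively finer partitions $\mathcal{P}_k$ of $S$ with $|\mathcal{P}_0|=1$ and $|\mathcal{P}_k|\leq2^{2^k}$, and $P_k(s)$ is the member of $\mathcal{P}_k$ containing $s$. Put
\[
d_\lambda(s,s')^2=\Var\big(G_\lambda(s)-G_\lambda(s')\big),\qquad \Gamma=\inf_\lambda\gamma_2(S,d_\lambda).
\]

\begin{corollary}[Majorizing measures for conjunctions]\label{mm}
Let Assumptions \ref{gauss} and \ref{unit} hold, with $m=0$. For a universal constant $L$,
\[
L^{-1}\Gamma-w\ \leq\ \E H\ \leq\ L\Gamma.
\]
Almost surely, $H$ is finite if $\Gamma<\infty$ and infinite if $\Gamma=\infty$. Moreover, let $\xi$ be any field, not necessarily Gaussian, such that
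\[
\E\exp\Big(\sum_{s,i}v^i(s)\xi^i(s)\Big)\leq\E\exp\Big(\sum_{s,i}v^i(s)G^i(s)\Big)
\]
for all finitely supported $v$. Then $\E\sup_s\min_i\xi^i(s)\leq L^2(\E H+w)$.
\end{corollary}

The search over weightings simplifies in two common situations.

\begin{corollary}\label{special}
Let Assumptions \ref{gauss} and \ref{unit} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $S$ is an abelian group, such as a periodic lattice, and that the law of $X$ is translation invariant. Then constant weights suffice:
\[
\E H\ \leq\ \min_{v\in\Delta}\ \E\sup_{s\in S}\sum_iv_iX^i(s)\ \leq\ \E H+w.
\]
\item Suppose that $m=0$ and that the fields $G^1,\dots,G^M$ are independent. Let $\Pi$ be the infimum of $\max_i\E\sup_{s\in S_i}G^i(s)_+$ over all partitions $S=S_1\cup\dots\cup S_M$, where an empty part contributes zero. Then
\[
\Pi/M-w\ \leq\ \E H_+\ \leq\ \Pi+\sqrt{2\log M}.
\]
\end{enumerate}
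\end{corollary}

By part (b), the minimum of independent centred Gaussian fields with bounded variances can be bounded above in only one way. The domain must split into $M$ pieces, with the $i^{th}$ field bounded on the $i^{th}$ piece.

Finally, Theorem \ref{main} has a geometric form. One convex set can be cut off by a half-space. The next result cuts off any number of them at once, at a cost in Gaussian measure that depends neither on their number nor on the dimension.

\begin{corollary}\label{sep}
Let $g$ be standard Gaussian in $\R^d$ and let $K_1,\dots,K_N$ be convex polytopes. Let $B_1,\dots,B_N$ be origin-symmetric convex polytopes with $\Prob[g\in B_s]\geq\beta_0>0$ for all $s$. Then there is a closed convex set $C$, disjoint from the interior of every $K_s$, such that
\[
\Prob[g\notin C]\leq\beta_0^{-1}\,\Prob\Big[g\in\bigcup_{s=1}^N(K_s+B_s)\Big].
\]
\end{corollary}

\section{Spatial Inference for Logical Statements in the Linear Model}\label{LM}

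\subsection{Model Specification and Confidence Regions}\label{model}

Consider the spatially varying linear model of \citet[Section 3.1]{MSN} on a lattice $S$. We assume that the errors are jointly Gaussian across locations and conditions, with known covariance. Let $\mu^i(s)$ be the target contrast and $\hat\mu^i(s)$ its generalized least squares estimate, with standard error $\mathrm{se}^i(s)>0$. For a threshold $c$, put
\[
T^i(s)=\frac{\hat\mu^i(s)-c}{\mathrm{se}^i(s)},\qquad h^i(s)=\frac{\mu^i(s)-c}{\mathrm{se}^i(s)}.
\]
Then $G=T-h$ satisfies Assumptions \ref{gauss} and \ref{unit} at every sample size.

A logical statement is encoded by a function $f:\R^M\to\R$ built from $\pm x_1,\dots,\pm x_M$, with minima for `and' and maxima for `or'. For example, ``at least two of three conditions exceed $c$'' corresponds to the median of $x_1,x_2,x_3$. The target set and its confidence regions are
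\[
\F_c=\{s:f(h(s))\geq0\},\quad
\hat\F_c^+(a)=\{s:f(T(s))>a\},\quad
\hat\F_c^-(a)=\{s:f(T(s))\geq-a\}.
\]
For $f=\min_ix_i$ these are the regions of \citet{MSN}, except that the inner region uses a strict inequality.

\begin{theorem}\label{regions}
In this model, fix any statement $f$, any signal $h$ and any $\alpha\in(0,1)$. Let $a^*$ be the infimum of the real numbers $a$ for which
\begin{equation}\label{incl}
\hat\F_c^+(a)\subseteq\F_c\subseteq\hat\F_c^-(a)
\end{equation}
has probability at least $1-\alpha$. Then there is a countably indexed, real-valued Gaussian process $W$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each value of $W$ is a deterministic weighted average of $\pm T^1(s),\dots,\pm T^M(s)$ at one location $s$.
\item For every $a$, the inclusions \eqref{incl} hold whenever $\sup W\leq a$.
\item $a^*\leq q_\alpha(\sup W)\leq a^*+D(M,\alpha)$.
\end{enumerate}
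The same holds for the first inclusion alone if $\F_c\neq S$, and for the second alone if $\F_c\neq\emptyset$.
\end{theorem}

Every valid threshold is therefore certified, up to $D(M,\alpha)$, by an ordinary simultaneous bound on linear contrasts. The margin does not depend on the number of voxels, on the complexity of the statement, or on how the boundaries of the excursion sets meet.

The weights in Theorem \ref{regions} may depend on the signal. In the next example they do not.

\begin{example}
The test of \citet{Friston1999} reports the locations where $\min_iT^i(s)>a_0$, with $a_0=q_\alpha(\sup_s\min_iG^i(s))$. As \citet{Nichols2005} pointed out, this supports the claim that \textit{some} condition is active there. In other words, it gives an inner confidence region for the union $\mathcal{G}_c=\{s:\max_i\mu^i(s)\geq c\}$. The threshold $a_0$ can be far below that of any single field, and one may ask whether this gain is peculiar to the minimum. Up to the margin $D(M,\alpha)$, it is not.
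\end{example}

\begin{corollary}\label{global}
In this model there is a weighting $\lambda$, depending only on $\alpha$ and the covariance of $G$, such that for every signal
\[
\Prob\big[\{s:T_\lambda(s)>a_0+D(M,\alpha)\}\subseteq\mathcal{G}_c\big]\geq1-\alpha.
\]
This region always contains $\{s:\min_iT^i(s)>a_0+D(M,\alpha)\}$.
\end{corollary}

\subsection{The Wild Bootstrap}\label{boot}

In practice the noise is imitated by flipping the signs of residuals. Let $S$ be finite, and let $R^i_1(s),\dots,R^i_n(s)$ be real numbers with $n^{-1}\sum_lR^i_l(s)^2=1$ for all $i$ and $s$. For independent Rademacher variables $r_1,\dots,r_n$, put
\[
\tilde G^i(s)=n^{-1/2}\sum_{l=1}^nr_lR^i_l(s).
\]
Let $\tilde H$ and $\tilde H_\lambda$ be the statistics \eqref{defH} and \eqref{defHl} of this field. The field is not Gaussian, and when $S$ is large relative to $n$ it need not be close to Gaussian. Nevertheless, \eqref{headline} survives up to a constant factor.

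\begin{theorem}\label{rad}
For every $n$, every finite $S$ and all residuals normalized as above,
\[
\E\tilde H\ \leq\ \min_\lambda\E\tilde H_\lambda\ \leq\ 2.2\,\big(\E\tilde H+2\sqrt{2\log M}\big),
\]
where the expectations are over the signs.
\end{theorem}

\section{Sharpness of the Bounds}\label{sharp}

In this section $m=0$.

\begin{example}[The term $w$ is attained]
Let $G^i(s)=U(s)+V^i$, where $U$ is any bounded centred Gaussian field and $V$ is an independent centred Gaussian vector. Then $w=\E\max_iV^i$ and $\E H=\E\sup U-w$. Jensen's inequality, applied conditionally on $U$, gives $\E H_\lambda\geq\E\sup U$, with equality for constant $\lambda$. Hence $\min_\lambda\E H_\lambda=\E H+w$.
\end{example}

\begin{example}[The power $M-1$ and the order of $D$]
Let $|S|=N$, $M\geq2$ and $u\geq1$, and let all the $G^i(s)$ be independent standard normal variables. Equal weights minimize $\Prob[H_\lambda>u]$. If $N\bPhi(\sqrt Mu)\leq1$, then
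\[
\min_\lambda\Prob[H_\lambda>u]\geq\tfrac12N\bPhi(\sqrt Mu),\qquad \Prob[H\geq u]\leq N\bPhi(u)^M.
\]
By Mills' ratio, the quotient is at least a constant, depending on $M$, times $u^{M-1}$. So the power in Theorem \ref{same} cannot be lowered, even when the larger probability is of constant order. For $N=1$, solving $\bPhi(a)^M=\alpha$ gives
\[
\min_\lambda q_\alpha(H_\lambda)-q_\alpha(H)\sim\frac{M-1}{\sqrt M}\,\frac{\log z_\alpha}{z_\alpha}\qquad(\alpha\to0).
\]
Thus the margin in Corollary \ref{crit} has the correct order in $\alpha$.
\end{example}

\begin{example}[Local weights fail, and Gaussian rows are not enough]\label{exlocal}
Let $S=\{1,\dots,N\}$ with $N\geq4$, and let $Z_0,\dots,Z_N$ be independent standard normal variables. Consider the field with rows $(Z_0,Z_s)$ and the field with rows $(Z_s,Z_0)$. In both, every row is $N(0,I_2)$ and $H\leq Z_0$, so $\E H\leq0$.

Any weighting gives weight at least $1/2$ to one fixed condition at $N/2$ or more locations. By Sudakov's inequality, $\E H_\lambda$ is at least a constant times $\sqrt{\log N}$ for the field in which that condition is $Z_s$. Hence no rule that sees only the laws of the rows can achieve \eqref{headline}. Now choose between the two fields by tossing a fair coin. The resulting field has standard Gaussian rows and $\E H\leq0$, but $\inf_\lambda\E H_\lambda\to\infty$ as $N\to\infty$. So joint normality cannot be weakened to normality of each row.
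\end{example}

\section{Conclusion and Discussion}

A conjunction of jointly Gaussian fields behaves like a single Gaussian field, up to the noise at one location. This holds for every dependence structure, and it makes the theory of Gaussian suprema available for conjunctions. The rows need not be study conditions. For instance, taking one row for each connected set of $M$ voxels turns $H$ into the highest threshold at which a cluster of that size survives.

The results have limits. The weights depend on the mean and the covariance, and in the tail statements on the threshold or level. We claim no spatial regularity for them. At conventional levels the margin $D(M,\alpha)$ is not small compared with one standard error, so Theorem \ref{regions} explains the size of the threshold but does not replace a numerical calibration. Also, for the two-sided limit variable of a pure conjunction in \citet{MSN}, the outer inclusion is already governed by a Gaussian supremum, which determines the failure probability within a factor of two. The reduction matters for the inner region on its own, and for mixed statements in which both inclusions involve a maximum of minima.

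Theorem \ref{rad} shows that the phenomenon extends beyond Gaussian noise, while Example \ref{exlocal} shows that some joint structure is needed. We do not know whether a constant-factor version holds for general sums of independent random fields.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Theory}

\section{Conditioning on a Convex Set}

\begin{lemma}\label{cond}
Let $g$ be standard Gaussian in $\R^d$, and let $C$ be a convex set with $\Prob[g\in C]>0$. Let $Y$ have the law of $g-\E[g\mid g\in C]$ given $g\in C$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\E\psi(Y)\leq\E\psi(g)$ for every convex $\psi:\R^d\to\R$;
\item $\Prob[Y\in B]\geq\Prob[g\in B]$ for every closed, convex, origin-symmetric $B\subseteq\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $b=\E[g\mid g\in C]$, the density of $Y$ is proportional to
\[
\mathbf{1}_C(y+b)\,e^{-\langle b,y\rangle}\,e^{-|y|^2/2}.
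\]
So $Y$ is centred, and its density is a log-concave function times the standard Gaussian density. The theorem of \citet{Harge2004} states that (i) holds for every such vector.

For (ii) we use \citet[Theorem 2.4 and Lemma 2.6]{NT2025}, with two functions and identity matrices. Their result is as follows. Let $f_1,f_2\geq0$ be integrable, with $\int f_j>0$, $\int yf_j(y)\,dy=0$ and $e^{|y|^2/2}f_j(y)$ log-concave. Then
\[
\int e^{|y|^2/2}f_1(y)f_2(y)\,dy\ \geq\ (2\pi)^{-d/2}\int f_1\int f_2 .
\]
We may assume $\Prob[g\in B]>0$. Take $f_1$ to be the density of $Y$ and $f_2(y)=\mathbf{1}_B(y)e^{-|y|^2/2}$. The two sides become $\Prob[Y\in B]$ and $\Prob[g\in B]$.
\end{proof}

\section{The Cells of an Optimal Weighting}\label{cells}

Call a Gaussian field \textit{regular} if $S$ is finite and, for every weighting $\lambda$, the vector $(X_\lambda(s))_{s\in S}$ has a nonsingular covariance matrix. In this section $X$ is regular. We write $G(s)=A_sg$, where $g$ is standard Gaussian in some $\R^d$ and $A_s$ is an $M\times d$ matrix.

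Fix $u\in[-\infty,\infty)$. The function $\lambda\mapsto\E\max(H_\lambda,u)$ is continuous on the compact set $\Delta^S$. Let $\lambda$ be a minimizer, and define the cells
\[
C_s=\big\{g:\ X_\lambda(s)>u\ \text{ and }\ X_\lambda(s)>X_\lambda(s')\text{ for all }s'\neq s\big\}.
\]
These are disjoint convex sets. By regularity, there are almost surely no ties among $u$ and the values $X_\lambda(s)$. Hence
\begin{equation}\label{partition}
\sum_{s}\Prob[C_s]=\Prob[H_\lambda>u].
\end{equation}
From now on we ignore cells of probability zero.

\begin{lemma}\label{balance}
For every cell $C_s$ and every $i\in\M$, we have $\E[X^i(s)\mid C_s]\geq\E[X_\lambda(s)\mid C_s]$.
\end{lemma}

\begin{proof}
For $\varepsilon\in(0,1]$, change $\lambda$ at $s$ only, moving $\lambda(s)$ a fraction $\varepsilon$ of the way to the $i^{th}$ vertex of $\Delta$. Call the new weighting $\lambda^\varepsilon$. This adds $\varepsilon(X^i(s)-X_\lambda(s))$ to $X_\lambda(s)$. The quotient
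\[
\varepsilon^{-1}\big(\max(H_{\lambda^\varepsilon},u)-\max(H_\lambda,u)\big)
\]
has non-negative expectation, because $\lambda$ is a minimizer. Its absolute value is at most $|X^i(s)-X_\lambda(s)|$. In the absence of ties, it tends to $(X^i(s)-X_\lambda(s))\mathbf{1}_{C_s}$ as $\varepsilon\downarrow0$. Dominated convergence finishes the proof.
\end{proof}

On the cell $C_s$, put
\[
b_s=\E[X_\lambda(s)\mid C_s],\qquad Y^i=X^i(s)-\E[X^i(s)\mid C_s],\qquad \bar Y=\sum_i\lambda_i(s)Y^i.
\]
Then $b_s>u$, and Lemma \ref{balance} gives $X^i(s)\geq b_s+Y^i$ for every $i$. Therefore, on $C_s$,
\begin{equation}\label{key}
H_\lambda=b_s+\bar Y\qquad\text{and}\qquad H\geq b_s+\min_iY^i.
\end{equation}
The vector $(Y^i)_i$ equals $A_s(g-\E[g\mid C_s])$. Composing with the linear map $A_s$ preserves convex functions, and preimages under $A_s$ preserve closed symmetric convex sets. So both conclusions of Lemma \ref{cond} hold with $(Y^i)_i$ given $C_s$ in place of $Y$, and $G(s)$ in place of $g$.

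\section{Proof of Theorem \ref{main}}\label{proofmain}

The inequality $H\leq H_\lambda$ always holds, so only the reverse bounds need proof.

\medskip\noindent\textit{Step 1: regular fields.}
For (a), take $u=-\infty$ in Section \ref{cells}. By \eqref{key}, on $C_s$,
\[
H_\lambda-H\ \leq\ \bar Y-\min_iY^i\ \leq\ \max_iY^i-\min_iY^i.
\]
Since $\bar Y$ has conditional mean zero, Lemma \ref{cond}(i) and the symmetry of $G(s)$ give
\begin{equation}\label{meanbound}
\E[H_\lambda-H\mid C_s]\leq\E\big[\max_i(-Y^i)\mid C_s\big]\leq\E\max_iG^i(s)\leq w.
\end{equation}
The set $\{y:\max_iy_i-\min_iy_i\leq x\}$ is closed, convex and symmetric. So Lemma \ref{cond}(ii) gives $\Prob[H_\lambda-H\leq x\mid C_s]\geq\rho(x)$. Averaging both bounds over the cells proves (a).

For (b), use the given $u$ in Section \ref{cells}. By \eqref{key}, $H\geq u-x$ holds on $C_s\cap\{\max_i|Y^i|\leq x\}$. Lemma \ref{cond}(ii) and \eqref{partition} give
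\[
\Prob[H\geq u-x]\geq\beta(x)\sum_s\Prob[C_s]=\beta(x)\,\Prob[H_\lambda>u].
\]

\medskip\noindent\textit{Step 2: approximation.}
Enumerate $S$, and let $S^{(k)}$ consist of its first $k$ points, or all of them if $|S|<k$. Let $Z_s$, $s\in S$, be independent standard normal variables, independent of $G$. The field
\[
X^i(s)+Z_s/k,\qquad s\in S^{(k)},\ i\in\M,
\]
is regular, because its weighted averages have covariance matrix at least $k^{-2}I$. Mark its statistics and constants by a superscript $(k)$. The perturbation is centred and common to a whole row. Hence, for every $\eta>0$,
\begin{equation}\label{constants}
w^{(k)}\leq w,\qquad \rho^{(k)}(x)\geq\rho(x),\qquad \beta^{(k)}(x+\eta)\geq\beta(x)\,(2\Phi(k\eta)-1).
\end{equation}
Also $H^{(k)}\leq H+\zeta_k$, where $\zeta_k=\max_{s\in S^{(k)}}|Z_s|/k$ tends to zero almost surely and in mean.

Let $\lambda^k$ be the weighting from Step 1, for part (a) or for part (b), extended arbitrarily to $S$. Pass to a subsequence along which $\lambda^k(s)$ converges to some $\lambda(s)$ for every $s$. Almost surely,
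\begin{equation}\label{limits}
\liminf_kH^{(k)}_{\lambda^k}\geq H_\lambda\qquad\text{and}\qquad\limsup_kH^{(k)}\leq H.
\end{equation}
The first inequality holds because its left side is at least $X_\lambda(s)$ for each fixed $s$. By Fatou's lemma, for all real $u$ and $v$,
\begin{equation}\label{fatou}
\Prob[H_\lambda>u]\leq\liminf_k\Prob\big[H^{(k)}_{\lambda^k}>u\big],\qquad
\limsup_k\Prob\big[H^{(k)}\geq v\big]\leq\Prob[H\geq v].
\end{equation}

Consider (a). All the variables $H^{(k)}_{\lambda^k}$ are bounded below by the integrable variable $\min_iX^i(s_1)-|Z_{s_1}|$, where $s_1$ is the first point of $S$. Fatou's lemma gives
\[
\E H_\lambda\leq\liminf_k\E H^{(k)}_{\lambda^k}\leq\liminf_k\E H^{(k)}+w\leq\E H+w.
\]
Each event $\{H^{(k)}_{\lambda^k}\leq H^{(k)}+x\}$ has probability at least $\rho(x)$. So with probability at least $\rho(x)$ infinitely many of them occur, and then $H_\lambda\leq H+x$ by \eqref{limits}.

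Consider (b). Apply Step 1 with $x+\eta$ in place of $x$, and use \eqref{constants} and \eqref{fatou}. This gives $\beta(x)\Prob[H_\lambda>u]\leq\Prob[H\geq u-x-\eta]$. The weighting depends on neither $x$ nor $\eta$, so we may let $\eta\downarrow0$. \qed

\section{Proof of Theorem \ref{same}}

We need two lemmas. The first uses the standard comparison between the entropy of a log-concave law and its density; see \citet{BM2011}.

\begin{lemma}\label{small}
Let $V$ be a centred random vector in $\R^M$ whose law is log-concave, possibly degenerate. Suppose that $\E|V_j|\leq2$ for all $j$. For $a_1,\dots,a_M\in(0,1]$,
\[
\Prob\big[|V_j|\leq a_j\text{ for all }j\big]\geq\prod_{j=1}^M\frac{a_j}{7}.
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $Q=\prod_j[-a_j,a_j]$ and independent of $V$. Then $V+U$ is centred and has the bounded density $p(y)=\Prob[V\in y+Q]/\operatorname{vol}(Q)$. This function is log-concave, because the law of $V$ is log-concave and $Q$ is convex. Let $p_0(y)=5^{-M}\exp(-\tfrac25\sum_j|y_j|)$, which is a probability density. We have $\E|V_j+U_j|\leq5/2$. By Jensen's inequality and the non-negativity of relative entropy,
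\[
\log p(0)\geq\E\log p(V+U)\geq\E\log p_0(V+U)\geq-M\log(5e).
\]
Multiply $p(0)$ by $\operatorname{vol}(Q)=\prod_j2a_j$, and note that $2/(5e)>1/7$.
\end{proof}

The second lemma is the argument behind the anti-concentration bounds of \citet{Nazarov2003} and \citet{CCK2015}, stated in relative form.

\begin{lemma}\label{hazard}
Let $(\ell_s)$ be a finite Gaussian vector with nonsingular covariance matrix. Suppose that its means are at least $u-t$ and its variances at least $\kappa^2$, where $t\geq0$ and $0<\kappa\leq1$. With $\theta=\kappa^2/(t+2)$,
\[
\Prob\big[\max_s\ell_s>u+\theta\big]\geq e^{-1}\,\Prob\big[\max_s\ell_s>u\big].
\]
\end{lemma}

\begin{proof}
Fix $y\in[u,u+1]$. Let $\sigma_s^2=\Var\ell_s$, and put $W_s=(\ell_s-y)/\sigma_s$ and $\tau_s=-\E W_s$. Then $\tau_s\leq(t+1)/\kappa$. For $s'\neq s$, let $\chi_{ss'}<1$ be the correlation of $W_s$ and $W_{s'}$. The event
\[
E_s=\{W_{s'}-\chi_{ss'}W_s\leq0\text{ for all }s'\neq s\}
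\]
is independent of $W_s$. Its probability is the conditional probability, given $\ell_s=y$, that all the other $\ell_{s'}$ are at most $y$. So the density of $\max_s\ell_s$ at $y$ is $\sum_s\sigma_s^{-1}\phi(\tau_s)\Prob[E_s]$.

On $E_s\cap\{W_s>0\}$ we have $W_{s'}<W_s$ for all $s'\neq s$. These events are therefore disjoint, and
\[
\Prob\big[\max_s\ell_s>y\big]\geq\sum_s\bPhi(\tau_s)\Prob[E_s].
\]
Since $\phi(\tau)/\bPhi(\tau)\leq1+\tau_+$, the hazard rate of $\max_s\ell_s$ on $[u,u+1]$ is at most $\kappa^{-1}(1+(t+1)/\kappa)\leq1/\theta$. Integrate it over $[u,u+\theta]$, noting that $\theta\leq1$.
\end{proof}

We now prove Theorem \ref{same}. The case $M=1$ is trivial, so let $M\geq2$. The assumptions imply $\kappa\leq1$. The regular fields of Step 2 in Section \ref{proofmain} keep three properties of $X$: their means are at least $u-t$, their weighted averages have variance at least $\kappa^2$, and $\E|G^i(s)-G^j(s)|\leq2$ for all $i,j,s$. By \eqref{fatou}, it suffices to prove the bound for a regular field with these three properties.

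Take the weighting and cells of Section \ref{cells} for the given $u$. Put $\delta_s=b_s-u>0$ and $\theta=\kappa^2/(t+2)$. Given $C_s$, consider
\[
V=\big(Y^1-Y^M,\ \dots,\ Y^{M-1}-Y^M,\ \bar Y/\delta_s\big).
\]
This vector is centred. It is log-concave, as an affine image of a Gaussian vector conditioned on a convex set. By Lemma \ref{cond}(i), its first $M-1$ coordinates have mean absolute value at most $2$. So does the last, because $\bar Y+\delta_s=H_\lambda-u$ is positive on $C_s$ and has conditional mean $\delta_s$.

Apply Lemma \ref{small} with $a_M=1/2$ and $a_j=\min(\delta_s,\theta)/4$ for $j<M$. On the event in that lemma, $|\bar Y|\leq\delta_s/2$ and
\[
|Y^i-\bar Y|\leq\max_j|Y^i-Y^j|\leq\delta_s/2\qquad\text{for all }i.
\]
Hence $\min_iY^i\geq-\delta_s$, and \eqref{key} gives $H\geq u$. Therefore
\begin{equation}\label{cellbound}
\Prob[H\geq u\mid C_s]\geq\frac1{14}\left(\frac{\min(\delta_s,\theta)}{28}\right)^{M-1}.
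\end{equation}

It remains to show that the $\delta_s$ are not too small on average. Put $p=\Prob[H_\lambda>u]$, which is positive. By the concavity of $\min(\cdot,\theta)$ and Lemma \ref{hazard},
\[
\sum_s\Prob[C_s]\min(\delta_s,\theta)\ \geq\ \E\min\big((H_\lambda-u)_+,\theta\big)\ \geq\ \theta\,\Prob[H_\lambda>u+\theta]\ \geq\ \frac{\theta p}{e}.
\]
Sum \eqref{cellbound} over the cells, and apply Jensen's inequality to the power $M-1$ with the weights $\Prob[C_s]/p$. This gives
\[
\Prob[H\geq u]\geq\frac p{14}\left(\frac{\theta}{28e}\right)^{M-1}.
\]
Since $28e<77$, the theorem follows. \qed

\section{Proofs of the Corollaries of Section \ref{theory}}

We give $\Delta^S$ the product topology, in which it is compact and metrizable. If $\lambda^k\to\lambda$, then $H_\lambda\leq\liminf_kH_{\lambda^k}$. By Fatou's lemma, $\E H_\lambda$ and $\Prob[H_\lambda>u]$ are lower semicontinuous in $\lambda$. So is $q_\alpha(H_\lambda)$, since $q_\alpha(H_\lambda)\leq u$ if and only if $\Prob[H_\lambda>u]\leq\alpha$. All three therefore attain their minima.

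\begin{proof}[Proof of Corollary \ref{crit}]
The first inequality follows from $H\leq H_\lambda$. For the second, we may assume $q_\alpha(H)<\infty$. Let $(x,y)$ be admissible in the definition of $D(M,\alpha)$. Let $\eta>0$ and $u=q_\alpha(H)+x+\eta$, so that $\Prob[H\geq u-x]\leq\alpha$. Theorem \ref{main}(b) and \eqref{sidak} give a weighting with
\[
\Prob[H_\lambda>u]\leq\alpha/\beta(x)\leq\bPhi(z_\alpha-y).
\]
The Gaussian isoperimetric inequality \citep{Borell1975} implies the following for a $1$-Lipschitz function $F$ of a standard Gaussian vector: if $\Prob[F>u]\leq\bPhi(v)$, then $\Prob[F>u+y]\leq\bPhi(v+y)$. Apply this to the maximum of $X_\lambda$ over finite sets increasing to $S$. We obtain $\Prob[H_\lambda>u+y]\leq\alpha$, that is, $q_\alpha(H_\lambda)\leq q_\alpha(H)+x+y+\eta$. Take the infimum over $x$, $y$ and $\eta$.

For $\alpha\leq1/4$, choose $x=\sqrt{2\log(2M)}$ and $y=z_\alpha-z_{2\alpha}$. This pair is admissible, since $(2\Phi(x)-1)^M\geq(1-e^{-x^2/2})^M\geq1/2$. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $y\leq\sqrt{\pi/2}\,\log2<1$.

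For the last bound, write $z=z_\alpha$ and choose $x=1/z$ and $y=2M\log(2z)/z$. By hypothesis, $x\leq1/2$ and $y\leq z$. Hence $2\Phi(x)-1\geq2x\phi(1/2)\geq1/(2z)$. The normal hazard rate at $v$ is at least $v$, so
\[
\bPhi(z-y)\geq\alpha\,e^{zy-y^2/2}\geq\alpha\,e^{zy/2}=\alpha(2z)^M.
\]
This pair is therefore admissible as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mm}]
We use two results from \citet[Chapter 2]{Tal21}, with a universal constant $L$. First, a centred process whose increments exceed $x$ in absolute value with probability at most $2\exp(-x^2/(2d(s,s')^2))$ has expected supremum at most $L\gamma_2(S,d)$. Second, a centred Gaussian process with canonical pseudometric $d$ has expected supremum at least $\gamma_2(S,d)/L$.

By Chernoff's bound, the first result applies to both $G_\lambda$ and $\xi_\lambda$ with $d=d_\lambda$. Taking the infimum over $\lambda$ shows that $\E H$ and $\E\sup_s\min_i\xi^i(s)$ are at most $L\Gamma$. The second result, applied to the weighting of Theorem \ref{main}(a), gives $\Gamma/L\leq\E H+w$. This proves all the inequalities, and shows that $H$ is almost surely finite if $\Gamma<\infty$.

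Conversely, suppose that $\Prob[H\leq u]=p>0$ for some real $u$. The statistic \eqref{defH} over a finite subset of $S$ is a $1$-Lipschitz function of a standard Gaussian vector, and it is at most $u$ with probability at least $p$. By Gaussian concentration, its mean is at most $u+\sqrt{2\log(1/p)}$. Monotone convergence gives $\E H<\infty$, and hence $\Gamma<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{special}]
(a) The function $\lambda\mapsto\E H_\lambda$ is convex, lower semicontinuous and invariant under translations of $S$. Its minimizers form a non-empty compact convex set, on which the translations act as commuting continuous affine maps. By the Markov--Kakutani theorem, some minimizer is fixed by all translations, and so is constant. Now apply Theorem \ref{main}(a).

(b) For any partition, $H_+\leq\max_iU_i$, where $U_i=\sup_{s\in S_i}G^i(s)_+$. If the means of the $U_i$ are finite, Gaussian concentration gives $\E e^{v(U_i-\E U_i)}\leq e^{v^2/2}$ for all $v$. Hence $\E\max_iU_i\leq\max_i\E U_i+\sqrt{2\log M}$, which is the upper bound.

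For the lower bound, assume $\E H_+<\infty$ and take $\lambda$ from Theorem \ref{main}(a). Then
\[
\E(H_\lambda)_+\leq\E H_++\E(H_\lambda-H)\leq\E H_++w.
\]
Choose a partition with $\lambda_i\geq1/M$ on $S_i$. By independence, $\E[G_\lambda(s)\mid G^i]=\lambda_i(s)G^i(s)$, where we condition on the whole field $G^i$. So $G^i(s)_+\leq M\,\E[(H_\lambda)_+\mid G^i]$ for all $s\in S_i$. Take the supremum over $S_i$ and then expectations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sep}]
Each $B_s$ contains the origin in its interior. For each facet of $K_s+B_s$, take the inner normal $v$ scaled so that $\max_{y\in B_s}\langle v,y\rangle=1$. Let row $s$ consist of the corresponding variables
\[
\langle v,g\rangle-\min_{y\in K_s}\langle v,y\rangle.
\]
They are all positive when $g$ lies in the interior of $K_s$. They are all at least $-1$ exactly when $g\in K_s+B_s$. Their centred versions all lie in $[-1,1]$ when $g\in B_s$, so $\beta(1)\geq\beta_0$. Apply Theorem \ref{main}(b) with $u=0$ and $x=1$, and put $C=\{g:H_\lambda\leq0\}$.
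\end{proof}

\section{Proofs for Section \ref{LM}}

\begin{proof}[Proof of Theorem \ref{regions}]
Write $x_{-i}=-x_i$, and likewise $T^{-i}=-T^i$. Maxima and minima distribute over each other. So there are finite families $\mathcal{I}$ and $\mathcal{J}$ of non-empty subsets of $\{\pm1,\dots,\pm M\}$ with
\[
f(x)=\max_{I\in\mathcal{I}}\min_{j\in I}x_j\qquad\text{and}\qquad-f(x)=\max_{J\in\mathcal{J}}\min_{j\in J}x_j.
\]
Form a row $(T^j(s))_{j\in I}$ for each $s\notin\F_c$ and $I\in\mathcal{I}$. Form a row $(T^j(s))_{j\in J}$ for each $s\in\F_c$ and $J\in\mathcal{J}$. The conjunction statistic of this countable collection of rows is
\[
H=\max\Big(\sup_{s\notin\F_c}f(T(s)),\ \sup_{s\in\F_c}\big(-f(T(s))\big)\Big),
\]
where an empty supremum is $-\infty$. The inclusions \eqref{incl} hold if and only if $H\leq a$. Hence $a^*=q_\alpha(H)$.

The noise in each row consists of variables $\pm G^i(s)$ at one location. So $\beta(x)\geq(2\Phi(x)-1)^M$, even if a row has more than $M$ entries. The proof of Corollary \ref{crit} uses the row length only through this inequality. It therefore gives a weighting of the rows with $a^*\leq q_\alpha(H_\lambda)\leq a^*+D(M,\alpha)$. Let $W$ be the process of weighted rows, so that $\sup W=H_\lambda\geq H$. For a single inclusion, keep only the corresponding rows.
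\end{proof}

\begin{proof}[Proof of Corollary \ref{global}]
By Corollary \ref{crit} with $m=0$, there is a weighting such that $\sup_sG_\lambda(s)\leq a_0+D(M,\alpha)$ with probability at least $1-\alpha$. If $s\notin\mathcal{G}_c$, then every $h^i(s)$ is negative, so $T_\lambda(s)\leq G_\lambda(s)$. This proves the coverage claim. The containment follows from $T_\lambda\geq\min_iT^i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rad}]
Only the second inequality needs proof. Write $\tilde G(s)=A_sr$, where each $A_s$ has rows of unit length. For $y\in\R^n$, let $H(y)$ and $H_\lambda(y)$ be the statistics of the array $(A_sy)_s$. Put $\ell=\sqrt{2\log M}$. Let $\xi$ be a standard Gaussian vector conditioned on the cube $[-1,1]^n$. Its coordinates are independent and symmetric.

We first show that
\begin{equation}\label{trunc}
\min_\lambda\E H_\lambda(\xi)\leq\E H(\xi)+\ell.
\end{equation}
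Add $Z_s/k$ to row $s$, as in Section \ref{proofmain}. The vector $(\xi,Z)$ is standard Gaussian conditioned on the convex set $Q=[-1,1]^n\times\R^S$, so ties have probability zero. Let $\lambda$ minimize the expectation of the perturbed $H_\lambda$ under this law. The proof of Lemma \ref{balance} uses only integrability and the absence of ties, so it applies with the cells $C_s\cap Q$. These cells are convex. Hence \eqref{meanbound} holds on each of them, with right side at most $\ell$. Average over the cells and let $k\to\infty$. The perturbation changes each statistic by at most $\max_s|Z_s|/k$, so \eqref{trunc} follows.

Next, the signs of the $\xi_l$ are Rademacher variables independent of the $|\xi_l|$. The function $H_\lambda$ is convex and positively homogeneous. By Jensen's inequality,
\begin{equation}\label{contract}
\E H_\lambda(\xi)\geq c_0\,\E\tilde H_\lambda\geq0,\qquad c_0=\E|\xi_1|=\frac{2(\phi(0)-\phi(1))}{2\Phi(1)-1}>\frac1{2.2}.
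\end{equation}

Finally, given $\xi$, draw independent signs $r_l$ with means $\xi_l$. Unconditionally, these are independent Rademacher variables. Let $s^*$ be the first location that attains $H(\xi)$. Then
\[
H(r)\geq H(\xi)-\max_i\big(A_{s^*}(\xi-r)\big)_i.
\]
Given $\xi$, Hoeffding's lemma bounds the moment generating function of each of the $M$ terms by $e^{v^2/2}$. Their maximum therefore has mean at most $\ell$, and $\E H(\xi)\leq\E\tilde H+\ell$. Combining this with \eqref{trunc} and \eqref{contract} proves the theorem.
\end{proof}

\end{document}
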